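\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{indentfirst}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\ex}{ex}

\title[Optimum Bases for Discs and Balls]{Optimum Bases of Convex Geometries of Discs and Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
A finite set of balls in $\R^d$, $d\geq 2$, forms a convex geometry under the convex hull operation. When the balls are points, any implication basis can be optimized in polynomial time. For arbitrary balls, the difficulty is shown to depend on the dimension. Bases of convex geometries of discs can be optimized to within any fixed factor $1+\varepsilon$ in polynomial time, without knowledge of the discs. For every fixed $d\geq 3$ and $\varepsilon>0$, it is NP-hard to come within a factor $2^{\log^{1-\varepsilon}N}$, where $N$ is the input size. The algorithm for discs also allows bounded positive integer costs on the elements, and exact minimization is shown to be NP-hard for discs with any three distinct costs. The exact problem for discs with equal costs is left open.
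\end{abstract}

\maketitle

\section{Introduction}

Convex geometries are combinatorial models of the convex hull operation; their basic theory is due to P. Edelman and R. Jamison \cite{EdJa85}. The motivating examples are the \emph{affine} geometries, whose elements are points of $\R^d$. G. Cz\'edli obtained a larger class by replacing points in the plane with discs \cite{Cze14}, and the same definition applies to balls in any dimension. Work on these geometries has concentrated on deciding which convex geometries they represent. For example, K. Adaricheva and M. Bolat showed that discs satisfy a weak form of the Carousel property, and so cannot represent every convex geometry \cite{AdBo19}.

This paper asks how hard it is to find short implication bases for convex geometries of balls in a fixed dimension.

The \emph{size} of a basis is the total number of occurrences of elements in its implications, and a basis of least size is called \emph{optimum}. For general closure systems, optimization is NP-hard by a theorem of D. Maier \cite{Mai80}. E. Boros and A. Gruber proved strong inapproximability results for closely related measures of size \cite{BoGr14}, and a recent approximation algorithm of E. Boros, O. \v{C}epek and K. Makino has a ratio linear in the number of elements \cite{BCM26}.

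For affine geometries, M. Nakamura and K. Kashiwabara showed that optimization is tractable in every dimension \cite{NaKa13}. K. Adaricheva extended this to convex geometries with the Carousel property \cite{Ada17}, and A. Meunier, L. Nourine and S. Vilmin found a common explanation for this and several other tractable classes \cite{MNV26}. In the other direction, T. Bichoupan proved that optimization is NP-hard for general convex geometries, by placing an instance of the minimum cardinality generator problem in the right side of a single implication \cite{Bic22}. That construction is abstract, and it leaves open whether the same thing can happen among round objects in a space of fixed dimension.

We show that it can happen in three dimensions, but only to a limited extent in two. Section \ref{DiscS} gives a polynomial-time approximation scheme for optimum bases of convex geometries of discs. Its input is an arbitrary basis of such a geometry, and it never uses the discs themselves. Section \ref{HeightS} gives a way to construct convex geometries of balls from two convex hulls over a common set of points. Section \ref{BallS} uses it to reduce the minimum cardinality generator problem to optimization for balls in $\R^d$, for every fixed $d\geq3$, losing only a constant factor in the approximation ratio. Hence, unless $\mathrm{P}=\mathrm{NP}$, the plane is the only dimension $d\geq 2$ in which any constant ratio is attainable in polynomial time.

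The approximation scheme still works if each disc has a bounded positive integer cost, paid at each occurrence. In Section \ref{CostS}, we show that in this generality it cannot be replaced by an exact polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$: the problem is NP-hard for any three distinct costs, however close their ratios are to $1$. We do not know whether the exact problem for discs is tractable when all costs are equal.

\section{Definitions and Background Theorems}

We follow the terminology of \cite{Ada17,Bic22}. A set $Q\subseteq X$ \emph{respects} an implication $A\rightarrow B$ if $A\not\subseteq Q$ or $B\subseteq Q$. A set of implications is a \emph{basis} of a finite closure system $\langle X,\phi\rangle$ if the sets respecting all of them are exactly the closed sets. A \emph{generator} is a set whose closure is $X$. Given costs $c:X\rightarrow\{1,\dots,W\}$, we write $c(A)=\sum_{x\in A}c(x)$, and the \emph{cost} of a basis is the sum of $c(A)+c(B)$ over its implications. Size is the case $W=1$. The input to each problem below is a basis, and $N$ denotes its size plus $|X|$.

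A closure system is a \emph{convex geometry} if $\emptyset$ is closed and $\phi(A\cup\{x\})\neq\phi(A\cup\{y\})$ whenever $A$ is closed and $x,y$ are distinct elements outside $A$. For a closed set $E$, let $\ex(E)$ be the set of $e\in E$ such that $E\setminus\{e\}$ is closed. In a convex geometry, $\phi(A)=E$ if and only if $\ex(E)\subseteq A\subseteq E$ \cite{EdJa85}. Define
\[
\Q(E)=\{Q:\ \ex(E)\subseteq Q\subseteq E,\ \ Q\setminus\{e\}\text{ is closed for all }e\in\ex(E)\}.
\]
This family consists of $E$ and the quasi-closed sets with closure $E$. The set $E$ is \emph{essential} if $\Q(E)\neq\{E\}$. We say that $S\subseteq E\setminus\ex(E)$ \emph{completes} $E$ if $E$ is the only member of $\Q(E)$ containing $S$, and we let $\gamma(E)$ be the least cost of such a set.

The next theorem is essentially \cite[Theorem 1]{MNV26}. We include a proof because we use it with costs.

\begin{thm}\label{CompT}
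Let $\langle X,\phi\rangle$ be a convex geometry.
\begin{enumerate}
\item If $E$ is essential, then every basis has implications $A\rightarrow B$ with $\phi(A)=E$, and their total cost is at least $c(\ex(E))+\gamma(E)$.
\item If $S_E$ completes $E$ for each essential set $E$, then the implications $\ex(E)\rightarrow S_E$ form a basis.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $S$ be the union of the right sides of these implications, with $\ex(E)$ removed, and let $Q\in\Q(E)$ contain $S$. Take any implication $A\rightarrow B$ of the basis with $A\subseteq Q$. If $\phi(A)=E$, then $B\subseteq Q$. Otherwise $A$ misses some $e\in\ex(E)$, and $B\subseteq Q\setminus\{e\}$. So $Q$ is closed, and $Q=E$. Thus $S$ completes $E$. In particular $S\neq\emptyset$, so at least one such implication exists, and its left side contains $\ex(E)$.

(2) The implications are valid. Suppose that $Q$ is minimal among the non-closed sets respecting them, and let $E=\phi(Q)$. For $e\in\ex(E)$, the set $Q\cap(E\setminus\{e\})$ also respects them, so it is closed. Hence $Q\in\Q(E)$ and $E$ is essential. Then $S_E\subseteq Q$, which gives the contradiction $Q=E$.
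\end{proof}

The least member of $\Q(E)$ containing $S$ is found by starting with $Q=S\cup\ex(E)$ and repeatedly adding $\phi(Q\setminus\{e\})$ for $e\in\ex(E)$. Given any basis, we can therefore test in polynomial time whether $S$ completes $E$. By part (1), we can also list the essential sets.

Now let $X$ be a finite set of closed balls in $\R^d$, $d\geq2$, and let $\phi(A)$ consist of the members of $X$ lying in the convex hull of $\bigcup A$. A \emph{direction} is a unit vector. The \emph{support function} of a ball $x$ with center $o$ and radius $r\geq0$ is $h_x(w)=\langle o,w\rangle+r$. We have $x\in\phi(A)$ if and only if for each direction $w$, some $y\in A$ satisfies $h_y(w)\geq h_x(w)$. The support functions of distinct balls cannot agree on a nonempty open set of directions, so $\langle X,\phi\rangle$ is a convex geometry. Any closure system isomorphic to it is a \emph{convex geometry of balls in $\R^d$}, or of \emph{discs} if $d=2$.

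In such a geometry, a set $Q$ between $\ex(E)$ and $E$ belongs to $\Q(E)$ if and only if for all $x\in E\setminus Q$ and $e\in\ex(E)$ there is a direction $w$ with
\[
h_x(w)>h_y(w)\quad\text{for all }y\in Q\setminus\{e\}.
\]
We call $w$ a \emph{witness} for $(Q,x,e)$. Since $x\in\phi(\ex(E))$, a witness also satisfies $h_e(w)\geq h_x(w)$.

Finally, we need a result of I. Dinur and S. Safra \cite{DiSa04} (see also \cite{ABMP01}): for every $\varepsilon>0$, it is NP-hard to approximate the least number of true variables in a satisfying assignment of a monotone formula of size $N$ within a factor $2^{\log^{1-\varepsilon}N}$. It has the following standard consequence.

\begin{lem}\label{GenL}
For every $\varepsilon>0$, it is NP-hard to approximate the least cardinality of a generator of a closure system within a factor $2^{\log^{1-\varepsilon}N}$.
\end{lem}

\begin{proof}
Given a monotone formula on $n$ variables, take the variables together with $n+1$ copies of the gates. In each copy, an AND gate is implied by the set of its inputs, and an OR gate by each of its inputs. The $n+1$ output gates together imply everything. A satisfying set of variables is a generator. Conversely, a generator with at most $n$ elements misses one copy entirely. The output of that copy must be derived from the variables in the generator, so those variables satisfy the formula.
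\end{proof}

\section{Approximating Optimum Bases for Discs}\label{DiscS}

Throughout this section, $E$ is an essential set in a convex geometry of discs. For two discs $x,y$, the function $h_x-h_y$ is affine, so the directions in which $h_x>h_y$ form a single arc of the unit circle, possibly empty or full.

We first dispose of the case $|\ex(E)|\neq2$. For $|\ex(E)|=3$, the next lemma follows from the weak Carousel property \cite[Theorem 5.1]{AdBo19}. Related arguments with common supporting lines appear in \cite{Song25}.

\begin{lem}\label{CarL}
If $\ex(E)=\{e\}$, then the only minimal set completing $E$ is $\ex(E\setminus\{e\})$. If $|\ex(E)|\geq3$, then every minimal set completing $E$ has one element.
\end{lem}

\begin{proof}
In the first case, $S$ completes $E$ exactly when $\phi(S)=E\setminus\{e\}$.

In the second case, suppose that a minimal completing set contains distinct elements $x,y$. Then there are $Q,Q'\in\Q(E)$ with $y\in Q$, $x\notin Q$, $x\in Q'$ and $y\notin Q'$. Choose distinct $e_1,e_2,e_3\in\ex(E)$, and let $w_i$ and $w_i'$ be witnesses for $(Q,x,e_i)$ and $(Q',y,e_i)$. The $w_i$ are distinct and lie on the arc where $h_x>h_y$, while the $w_i'$ lie outside it. After renumbering, $w_1,w_2,w_3,w_2'$ occur in this cyclic order. We have $h_x>h_{e_2}$ at $w_1$ and $w_3$. But $h_{e_2}\geq h_x$ at $w_2$, and $h_{e_2}\geq h_y>h_x$ at $w_2'$. So the directions where $h_x>h_{e_2}$ do not form an arc, a contradiction.
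\end{proof}

Now suppose that $\ex(E)=\{e,f\}$, and let $Y=E\setminus\{e,f\}$. Neither of $e,f$ contains the other, so $h_e=h_f$ in exactly two directions $w_L,w_R$. These divide the circle into an open arc $I_e$ where $h_e>h_f$ and an open arc $I_f$ where $h_f>h_e$. Every witness for $(Q,x,e)$ lies in $I_e$, and likewise for $f$. For $x\in Y$, put $l(x)=h_x(w_L)$ and $r(x)=h_x(w_R)$. We use two facts about $x,y\in Y$.
\begin{itemize}
\item[(F1)] If $l(y)\leq l(x)$ and $r(y)\leq r(x)$, then every member of $\Q(E)$ containing $x$ contains $y$. Indeed, the arc where $h_y>h_x$ avoids $w_L$ and $w_R$, so it cannot meet both $I_e$ and $I_f$.
\item[(F2)] If $l(x)>l(y)$ and $r(x)<r(y)$, then $h_x-h_y$ has exactly one zero on each of $I_e$ and $I_f$. It is positive between $w_L$ and that zero, and negative between that zero and $w_R$.
\end{itemize}
Call $m\in Y$ \emph{maximal} if the pair $(l(m),r(m))$ is maximal in the coordinatewise order. A maximal element partitions $Y$ into
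\[
L(m)=\{y:l(y)>l(m)\},\qquad R(m)=\{y:r(y)>r(m)\},
\]
and the set $D(m)$ of remaining elements. By (F1), every member of $\Q(E)$ containing $m$ contains $D(m)$. The next lemma says that five discs suffice to make the two sides of $m$ independent.

\begin{lem}\label{CutL}
For each maximal $m$ there is a set $Z(m)\subseteq Y$ of at most five elements, including $m$, such that if $Q\in\Q(E)$ contains $Z(m)$, then $Q\cup L(m)$ and $Q\cup R(m)$ belong to $\Q(E)$.
\end{lem}

\begin{proof}
If $L(m)$ or $R(m)$ is empty, take $Z(m)=\{m\}$; each of the two unions is then $Q$ or $E$. Otherwise, (F2) applies to every pair in $L(m)\times R(m)$. By continuity there is $w^*\in I_e$ with
\[
\max_{y\in L(m)}h_y(w^*)=\max_{z\in R(m)}h_z(w^*).
\]
Let $y^*$ and $z^*$ attain these maxima. Let $Z(m)$ consist of $m,y^*,z^*$ and two elements chosen in the same way for $I_f$.

Let $Q\in\Q(E)$ contain $Z(m)$, and let $x\in E\setminus(Q\cup R(m))$, so that $x\in L(m)$. Let $w$ be a witness for $(Q,x,e)$. Since $h_x(w)>h_{z^*}(w)$ and $h_x(w^*)\leq h_{z^*}(w^*)$, (F2) places $w$ strictly between $w_L$ and $w^*$. Every $z\in R(m)$ has $h_z(w^*)\leq h_{y^*}(w^*)$, so (F2) gives $h_z(w)<h_{y^*}(w)<h_x(w)$. Thus $w$ is a witness for $(Q\cup R(m),x,e)$. The same argument applies to $f$, so $Q\cup R(m)\in\Q(E)$. The other union is symmetric.
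\end{proof}

The algorithm is local search, as used for geometric covering and packing by N. Mustafa and S. Ray \cite{MuRa10} and by T. Chan and S. Har-Peled \cite{ChHP12}. Lemma \ref{CutL} takes the place of their planar separators.

\begin{thm}\label{DiscT}
Let $0<\varepsilon\leq1$. Given any basis of a convex geometry of discs with costs in $\{1,\dots,W\}$, a basis of cost at most $1+\varepsilon$ times the minimum can be found in time $N^{O(W^2/\varepsilon)}$. In particular, the optimum basis problem for discs has a polynomial-time approximation scheme.
\end{thm}

\begin{proof}
By Theorem \ref{CompT}, it is enough to complete each essential set $E$ at cost at most $(1+\varepsilon)\gamma(E)$. When $|\ex(E)|\neq2$, Lemma \ref{CarL} lets us do this at cost exactly $\gamma(E)$.

Suppose that $|\ex(E)|=2$, and let $t=\lceil 11W(1+1/\varepsilon)\rceil$. Start with $S=Y$. As long as possible, replace at most $t$ elements of $S$ by a cheaper set in such a way that the result still completes $E$. The added set has fewer than $Wt$ elements and there are at most $W|X|$ rounds, which gives the time bound. Let $S$ be the final set, and let $O$ be a completing set of cost $\gamma(E)$.

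Since $S$ is minimal, (F1) allows us to list it as $s_1,\dots,s_k$ with $l$ strictly decreasing and $r$ strictly increasing. Let $q=\lfloor k/t\rfloor$. For each of $s_t,s_{2t},\dots,s_{qt}$, choose a maximal element $m$ such that it lies in $D(m)$. List the chosen elements as $m_1,\dots,m_q$ with $l$ nonincreasing and $r$ nondecreasing. For $0\leq j\leq q$, let
\[
Y_j=Y\cap R(m_j)\cap L(m_{j+1}).
\]
Here and below, terms involving $m_0$ or $m_{q+1}$ are omitted. The sets $Y_j$ partition $Y\setminus\bigcup_jD(m_j)$. Each $S\cap Y_j$ is a run of consecutive $s_i$ with no index divisible by $t$, so it has fewer than $t$ elements.

We claim that
\[
(S\setminus Y_j)\cup(O\cap Y_j)\cup Z(m_j)\cup Z(m_{j+1})
\]
completes $E$. Let $Q\in\Q(E)$ contain this set. By (F1) and two applications of Lemma \ref{CutL},
\[
Q\cup(Y\setminus Y_j)=Q\cup L(m_j)\cup R(m_{j+1})\in\Q(E).
\]
This set contains $O$, so it equals $E$. Hence $Y_j\subseteq Q$, so $S\subseteq Q$ and $Q=E$, as claimed. Because $S$ admits no improvement,
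\[
c(S\cap Y_j)\leq c(O\cap Y_j)+c(Z(m_j))+c(Z(m_{j+1})).
\]
Also $c(S\cap D(m_j))\leq W$, since otherwise some set of at most $W+1\leq t$ of these elements could be replaced more cheaply by $m_j$. Summing,
\[
c(S)\leq c(O)+11Wq\leq c(O)+\frac{11W}{t}\,c(S)\leq c(O)+\frac{\varepsilon}{1+\varepsilon}\,c(S).
\]
Therefore $c(S)\leq(1+\varepsilon)\gamma(E)$.
\end{proof}

\section{Constructing Convex Geometries of Balls}\label{HeightS}

Fix $d\geq2$. A \emph{height system} of dimension $d$ is a finite set $P$ in which each element $x$ has a \emph{position} $b_x\in\R^{d-1}$ and two \emph{heights} $u_x,v_x\in\R$. For $B\subseteq P$, let $U(B)$ be the set of $x\in P$ for which there are nonnegative coefficients $(\mu_y)_{y\in B}$ with
\begin{equation}\label{HullE}
\sum\mu_y=1,\qquad \sum\mu_yb_y=b_x,\qquad \sum\mu_yu_y\geq u_x.
\end{equation}
Define $V(B)$ in the same way from the heights $v$. The sets $Q$ with $U(Q)=V(Q)=Q$ are the closed sets of a closure system on $P$. Generators of $P$ refer to this system.

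Call $P$ \emph{generic} if $|P|>d$, any $d$ positions are affinely independent, any $d+1$ of the points $(b_x,u_x)$ are affinely independent, and the same holds for the points $(b_x,v_x)$. In that case, if $x\in U(B)\setminus B$, then \eqref{HullE} has a solution with exactly $d$ positive coefficients and with strict inequality. To obtain it, take a basic optimal solution of the linear program maximizing $\sum\mu_yu_y$. So a generic system is specified by the lists of $U(B)$ and $V(B)$ for $|B|=d$.

The large balls in the next proof act much like the auxiliary points in the representation theorem of K. Kashiwabara, M. Nakamura and Y. Okamoto \cite{KNO05}. Using many of them makes one hard choice dominate the cost, an amplification familiar from Horn minimization \cite{BoGr14}.

\begin{lem}\label{BallL}
Fix $d\geq2$ and positive integers $c_0\leq W$. Let a generic height system $P$ be given by its lists, with costs at most $W$, and let $g$ be the least cost of a generator. In polynomial time one can compute an integer $K$ and a basis of a convex geometry of balls in $\R^d$, consisting of $P$ and $2K$ further elements of cost $c_0$, whose minimum basis cost $s$ satisfies $\lfloor s/K^2\rfloor=g+2c_0$.
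\end{lem}

\begin{proof}
Adding a constant to all heights, assume that they are positive. For small $\tau>0$, represent $x\in P$ by the ball with center $(b_x,\tau(u_x-v_x))$ and radius $\tau(u_x+v_x)$. For a direction $w=(w',w_d)$,
\[
h_x(w)=\langle b_x,w'\rangle+\tau\big((1+w_d)u_x+(1-w_d)v_x\big).
\]
Let $\nu=(0,\dots,0,1)$. For sufficiently small $\tau$, the following hold for all $x\in P$ and $B\subseteq P\setminus\{x\}$.
\begin{itemize}
\item[(a)] If $x\in U(B)$, then $h_x(w)\leq\max_{y\in B}h_y(w)$ whenever $w_d\geq0$.
\item[(b)] If $x\notin U(B)$, then some direction $w$ with $|w-\nu|\leq1/4$ has $h_x(w)>h_y(w)$ for all $y\in B$.
\end{itemize}
For (a), take the solution of \eqref{HullE} described above. There is $\theta<1$, independent of $\tau$, such that $\sum\mu_yh_y(w)>h_x(w)$ when $w_d\geq\theta$. When $0\leq w_d\leq\theta$, the quantity $\max_{y\in B}\langle b_y-b_x,w'\rangle$ is bounded below by a positive constant, because $b_x$ is interior to a simplex spanned by positions from $B$. This outweighs the terms of order $\tau$. For (b), separation gives $a\in\R^{d-1}$ with $\langle b_x,a\rangle+u_x>\langle b_y,a\rangle+u_y$ for all $y\in B$. Take $w'=2\tau a$ and $w_d>0$. Then $h_y(w)=2\tau(\langle b_y,a\rangle+u_y)+O(\tau^3)$ for all $y\in P$, which proves (b). The corresponding statements hold for $V$, with $w_d\leq0$ and $-\nu$.

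Choose $R$ so that all these balls lie within distance $R/2$ of the origin, and choose distinct directions $\nu_1,\dots,\nu_K$ within distance $1/4$ of $\nu$. Add balls $e_i$ and $f_i$ of radius $R$ with centers $2R\nu_i$ and $-2R\nu_i$. Each new ball has the strictly largest support function in the direction of its center, so it lies in the closure of no set omitting it. Moreover, $h_{e_i}(w)\geq R/2$ when $w_d\geq0$, and $h_{e_i}(w)\leq-3R/4$ when $|w+\nu|\leq1/4$. The symmetric bounds hold for $f_i$. Together with (a) and (b), this shows that $x\in P$ belongs to $\phi(A)$ if and only if both of the following hold:
\begin{itemize}
\item $A$ contains some $e_i$, or $x\in U(A\cap P)$;
\item $A$ contains some $f_j$, or $x\in V(A\cap P)$.
\end{itemize}

Let $\Sigma_0$ consist of all implications
\[
B\cup B'\rightarrow x,\qquad B\cup\{f_j\}\rightarrow x,\qquad B'\cup\{e_i\}\rightarrow x,
\]
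where $B$ and $B'$ denote $d$-element subsets of $P\setminus\{x\}$ with $x\in U(B)$ and $x\in V(B')$, respectively. Then $\Sigma_0$ and the $K^2$ implications $e_if_j\rightarrow P$ form a basis, which is our output. The cost of $\Sigma_0$ is at most $3(2d+1)W|P|^{2d+1}K$. We take $K=3(2d+1)W|P|^{2d+1}+1$, so that this cost is less than $K^2$.

Each set $E=P\cup\{e_i,f_j\}$ is closed with $\ex(E)=\{e_i,f_j\}$. The members of $\Q(E)$ are the sets $Q\cup\{e_i,f_j\}$ with $Q$ closed in the height system. Thus $E$ is essential and $\gamma(E)=g$, so $s\geq K^2(g+2c_0)$ by Theorem \ref{CompT}. On the other hand, a set that respects $\Sigma_0$ and contains $e_i$ and $f_j$ meets $P$ in a closed set of the height system. We may therefore replace each right side $P$ by a generator of cost $g$, which gives $s<K^2(g+2c_0+1)$.
\end{proof}

The height systems in the next two sections are first described in a degenerate position. We explain here why this is harmless.

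Each has $d$ \emph{anchors}, with both heights equal to $-M$, whose positions span a simplex containing all other positions in its interior. Every generator contains the anchors. For $B\subseteq P$ and a non-anchor $x$, let $\bar u$ be the maximum of $\sum\mu_yu_y$ over convex combinations of $B$ and the anchors with position $b_x$, and define $\bar v$ likewise. Write $B\Rightarrow x$ if $u_x<\bar u$ or $v_x<\bar v$. Then every closed set containing $B$ and the anchors contains $x$. Call a set $B$ \emph{strictly closed} if it contains the anchors and every $x\notin B$ has $u_x>\bar u$ and $v_x>\bar v$. Such a set is closed.

Since $b_x$ is interior to the simplex, $\bar u$ and $\bar v$ are continuous in all positions and heights. So both notions survive small perturbations, and they are all that our proofs use. To make a system generic, add $\rho(i,i^2,\dots,i^{d-1})$ to the position of its $i$th element and $\rho i^d$ to both heights. Each determinant required to be nonzero is then a polynomial in $\rho$ whose leading coefficient is a Vandermonde determinant, so the system is generic for all small $\rho>0$.

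Our systems depend on a large parameter $M$ and small positive parameters $\eta,\delta,\rho$, chosen in this order. The lists needed in Lemma \ref{BallL} are determined by the signs of determinants of order at most $d+1$. These determinants are polynomials of bounded degree in the parameters, so their signs can be read from the dominant terms in polynomial time.

\section{Optimum Bases for Balls in Three or More Dimensions}\label{BallS}

\begin{thm}\label{BallT}
Fix $d\geq3$. Given a basis of any closure system, whose smallest generator has $g$ elements, one can compute in polynomial time an integer $K$ and a basis of a convex geometry of balls in $\R^d$ whose optimum size $s$ satisfies
\[
\lfloor s/K^2\rfloor=g+d+2.
\]
Consequently, for every $\varepsilon>0$, it is NP-hard to approximate the optimum size for convex geometries of balls in $\R^d$ within a factor $2^{\log^{1-\varepsilon}N}$.
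\end{thm}

\begin{proof}
We draw the given implications on a grid. Rows will carry information through $U$ and columns through $V$, which allows them to cross.

Write the given basis as $\Sigma=\{A_j\rightarrow k_j:1\leq j\leq m\}$ on $\{1,\dots,n\}$, where $k_j$ is a single element outside $A_j$. \emph{Row} $i$ consists of the points $(2j-1,2i)$ with $1\leq j\leq m+1$. \emph{Column} $j$ consists of the points $(2j,2i-1)$ with $1\leq i\leq n+1$. Call these points \emph{sites}. For $i\leq n$ and $j\leq m$, let $p_W,p_E,p_S,p_N$ be the sites immediately west, east, south and north of $(2j,2i)$. Let $D=\{p_W\}$ if $i\in A_j$ and $D=\emptyset$ otherwise. Define $\Sigma'$ to consist of the following rules:
\begin{itemize}
\item $p_W\rightarrow p_E$ and $p_E\rightarrow p_W$;
\item $D\cup\{p_S\}\rightarrow p_N$ if $i<k_j$, and $D\cup\{p_N\}\rightarrow p_S$ if $i>k_j$;
\item $p_Sp_N\rightarrow p_W$ if $i=k_j$;
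\item $\emptyset\rightarrow p$ for each endpoint $p$ of each column.
\end{itemize}
Rules of the first kind are \emph{$u$-rules}, and the others are \emph{$v$-rules}.

Let $F(x,y)=-x^2-2y^2$ and $G(x,y)=-2x^2-y^2$. Regard the plane as a coordinate plane of $\R^{d-1}$. Define a height system $P$ consisting of the anchors and the following elements for each site $p$:
\begin{itemize}
\item the element $p$, with position $p$ and heights $(F(p),G(p))$;
\item two \emph{floors} with position $p$ and heights $(F(p)-\eta,-2M)$ and $(-2M,G(p)-\eta)$;
\item for each rule $B\rightarrow p$, a \emph{trigger} with position $p+\delta\sum_{q\in B}(q-p)$. For a $u$-rule its heights are
\[
u=(1-\delta|B|)(F(p)-\eta)+\delta\sum_{q\in B}F(q)-\frac{\delta\eta}{2},\qquad v=G(p)+\frac{\eta}{8}.
\]
For a $v$-rule, interchange $u$ with $v$ and $F$ with $G$.
\end{itemize}

\begin{clm}\label{GridC}
The least cardinality of a generator for $\Sigma'$ is $g$.
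\end{clm}

\begin{clm}\label{LiftC}
The least cardinality of a generator of $P$ is $g+d$, and this remains true after a small perturbation.
\end{clm}

Claim \ref{LiftC} and Lemma \ref{BallL}, with unit costs, give the first assertion. For $g\geq1$, an approximation of $s$ within a factor $r$ then yields an approximation of $g$ within a factor $(d+4)r$. The input size grows only polynomially, so the second assertion follows from Lemma \ref{GenL}, applied with $\varepsilon/2$.

\begin{proof}[Proof of Claim \ref{GridC}]
A set closed under $\Sigma'$ contains every row that it meets. If it contains the rows of $A_j$, then it contains column $j$ and row $k_j$. So choosing one site in each row of a generator for $\Sigma$ gives a generator for $\Sigma'$.

Conversely, let $S$ be a generator for $\Sigma'$. Map the sites of row $i$ to $i$ and those of column $j$ to $k_j$, and let $C$ be the $\Sigma$-closure of the image of $S$. Take the rows in $C$ and the columns $j$ with $k_j\in C$. In each other column, add the sites derivable along that column from its endpoints and the rows in $C$. For such a column $j$ there is $i\in A_j\setminus C$, and the derivation stops at row $i$. Hence one of the two sites of that column adjacent to row $k_j$ is missing. The resulting set is therefore closed under $\Sigma'$. It contains $S$, so $C=\{1,\dots,n\}$ and $|S|\geq g$.
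\end{proof}

\begin{proof}[Proof of Claim \ref{LiftC}]
Every floor $x$ satisfies $\emptyset\Rightarrow x$, since one of its heights is below that of the anchors. Let $x$ be the trigger of a $u$-rule $B\rightarrow p$. Comparing $u$-heights gives $B\cup\{\text{floors of }p\}\Rightarrow x$ and, for small $\delta$, also $\{p\}\Rightarrow x$. Comparing $v$-heights gives $\{x\}\Rightarrow p$. The same relations hold for $v$-rules. So the anchors and any generator for $\Sigma'$ together generate $P$.

For the converse, let $C$ be closed under $\Sigma'$. Let $Q_C$ consist of the anchors, all floors, the sites in $C$, and the triggers of rules with right side in $C$. We show that $Q_C$ is strictly closed.

Around any point with even coordinates, call $\{p_W,p_E,p_S\}$ a \emph{$u$-triangle} and $\{p_N,p_S,p_W\}$ a \emph{$v$-triangle}, allowing vertices that are not sites. Every site lies in triangles of both kinds, and every rule lies in a triangle of its own kind. In coordinates centered at the even point, the polynomial $x^2+2y^2+y-1$ vanishes on the $u$-triangle and is at least $2$ at all other integer points with $x+y$ odd. Thus the affine function agreeing with $F$ on a $u$-triangle exceeds $F$ by at least $2$ at all other sites. By symmetry, the same holds for $G$ and $v$-triangles. We extend affine functions to $\R^{d-1}$ by ignoring the additional coordinates.

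Let $p\notin C$ be a site and let $\Delta$ be a $u$-triangle containing it. Let $\lambda$ be the affine function with
\[
\lambda(q)=F(q)-\eta\ \ (q\in\Delta\setminus C),\qquad \lambda(q)=F(q)+\eta/4\ \ (q\in\Delta\cap C).
\]
Then $u_y\leq\lambda(b_y)$ for all $y\in Q_C$. This holds for anchors because $M$ is large, and for elements belonging to sites outside $\Delta$ because $\eta$ and $\delta$ are small. A site of $\Delta\setminus C$ contributes only floors. The elements belonging to $q\in\Delta\cap C$ have $u$-height at most $F(q)+\eta/8$ and position within $O(\delta)$ of $q$.

The element $p$ and the triggers of $v$-rules with right side $p$ have $u$-height at least $F(p)$, so they lie strictly above $\lambda$. For the trigger $x$ of a $u$-rule $B\rightarrow p$, choose $\Delta$ to contain the rule. Since $C$ is closed, some $q\in B$ lies outside $C$, and therefore
\[
\lambda(b_x)\leq(1-\delta|B|)(F(p)-\eta)+\delta\sum_{q\in B}F(q)-\frac{3\delta\eta}{4}<u_x.
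\]
This estimate uses only $|B|\leq2$, so the same argument applies to $v$-heights. Hence $Q_C$ is strictly closed.

Given a generator of $P$, delete its $d$ anchors and its floors, and replace each trigger by the right side of its rule. If $C$ is the $\Sigma'$-closure of the resulting set, then $Q_C$ contains the original generator. So $C$ contains every site, and Claim \ref{GridC} gives the lower bound $g+d$.
\end{proof}
\let\qed\relax
\end{proof}

\section{Minimum Cost Bases for Discs}\label{CostS}

In a height system of dimension $2$, the positions lie on a line, and the crossings of the previous section are unavailable. The next proof instead runs all clauses of a formula along the line, at different heights.

\begin{thm}\label{CostT}
Fix positive integers $c_1<c_2<c_3$. Given a basis of a convex geometry of discs with costs in $\{c_1,c_2,c_3\}$, it is NP-hard to compute the minimum cost of a basis.
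\end{thm}

\begin{proof}
We reduce from CNF satisfiability. Consider a formula with $n$ variables and clauses numbered $1,\dots,m$, where $m\geq2$ and no clause contains both a variable and its negation. Truth values are $0$ and $1$.

Divide the \emph{columns} $1,\dots,2mn$ into \emph{blocks} of $2m$ consecutive columns, one block for each variable. The columns of a block have \emph{indices} $1,\dots,2m$. An assignment $\psi$ \emph{selects}, in the block of each variable $a$, the columns with index congruent to $\psi(a)$ modulo $2$. Let $T=2m+1$, and let $I_t=\{t,\dots,2m+1-t\}$ for $1\leq t\leq m$. A \emph{track} is one of the following integer sequences, indexed by the columns.
\begin{itemize}
\item The \emph{top track} has value $T$ everywhere.
\item A \emph{guard track} has values $-1,0$, in that order, in two consecutive columns of one block, and value $T$ elsewhere.
\item For each clause $t$ and each assignment $\psi$ falsifying it, there is a \emph{track of clause $t$}. It has value $t$ in the columns not selected by $\psi$ whose index is in $I_t$, and value $m+t$ elsewhere.
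\end{itemize}
The \emph{states} of a column are the values taken there by tracks. A state is \emph{upper} if it exceeds $m$. For a state $k$ of column $j$, let $\alpha_j(k)$ and $\beta_j(k)$ be the largest values in columns $j-1$ and $j+1$, respectively, of a track having value $k$ in column $j$. All of this can be computed in polynomial time, since two adjacent columns involve at most two variables. A sequence $z$ of states is \emph{stable} if
\[
z_{j+1}\leq\beta_j(z_j)\quad\text{and}\quad z_j\leq\alpha_{j+1}(z_{j+1})\qquad(1\leq j<2mn).
\]
Every track is stable.

Let $F(j)=-(2m+3)j^2$. Define a height system $P$ of dimension $2$, with anchors at positions $0$ and $2mn+1$, and with the following elements belonging to column $j$.
\begin{itemize}
\item For each state $k$, there is an element $x_{j,k}$ with position $j$ and both heights $F(j)+k$, except that the least state has $v$-height $-2M$.
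\item For each state $k<T$, let $k^+$ be the next larger state of the column. If $j<2mn$, then $k$ has a \emph{right trigger} with position $j+\delta$ and heights
\[
u=(1-\delta)(F(j)+k)+\delta\big(F(j+1)+\beta_j(k)+\tfrac12\big),\qquad v=F(j)+k^++\tfrac14.
\]
If $j>1$, then $k$ has a \emph{left trigger}, defined in the same way with $j-\delta$, $F(j-1)$ and $\alpha_j(k)$.
\end{itemize}
For a stable sequence $z$, let $Q_z$ consist of the anchors and, in each column $j$, the elements $x_{j,k}$ with $k\leq z_j$ and the triggers of the states $k<z_j$.

In each column $j$, \emph{mark} the element $x_{j,k}$ for which $k$ is the least upper state. The marked element costs $c_1$ in the first and last columns of a block, and $c_2$ in the other columns. Every unmarked element of $P$ costs $c_3$.

\begin{clm}\label{StabC}
If $\psi$ satisfies the formula, then the top track is the only stable sequence that is upper in all columns selected by $\psi$.
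\end{clm}

\begin{clm}\label{ColC}
Every $Q_z$ is strictly closed. Conversely, if a closed set $Q$ contains the anchors, then $z_j=\max\{k:x_{j,k}\in Q\}$ defines a stable sequence, and $Q=P$ if this sequence is the top track. Both statements remain true after a small perturbation.
\end{clm}

\begin{clm}\label{SatC}
The formula is satisfiable if and only if the perturbed system $P$ has a generator of cost at most $2c_3+n(c_1+(m-1)c_2)$.
\end{clm}

The theorem follows from Claim \ref{SatC} and Lemma \ref{BallL}, with $d=2$ and $c_0=c_1$.

\begin{proof}[Proof of Claim \ref{StabC}]
Let $z$ be such a sequence. If $z_j=-1$ then $z_{j+1}\leq0$, and if $z_j=0$ then $z_{j-1}\leq-1$. Either case gives two consecutive columns of one block in which $z$ is not upper, which is impossible. So all $z_j$ are positive. Say that the states $t$ and $m+t$ have \emph{level} $t$ for $1\leq t\leq m$, and that $T$ has level $m+1$. A state of level $t\leq m$ occurs only on tracks of clause $t$.

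Suppose that $z$ has states $k,k'$ of levels $t<t'$ in adjacent columns, in either order. Stability gives $k'\leq m+t$, so $k'$ is not upper. Hence $k'=t'$, and its column is unselected and has index in $I_{t'}$. Since $t<t'$, the column of $k$ is in the same block, and both indices lie in $I_t$. The column of $k$ is selected, so $k=m+t$. But every track of clause $t$ alternates between $t$ and $m+t$ on $I_t$, so stability gives $k'\leq t$, a contradiction.

Thus $z$ has constant level $t$. If $t\leq m$, take a variable whose value under $\psi$ satisfies clause $t$. In its block, take a column selected by $\psi$ with index in $I_t$. Every assignment falsifying clause $t$ gives the variable the opposite value, so $m+t$ is not a state of this column. This contradicts the fact that $z$ is upper there. Hence $t=m+1$.
\end{proof}

\begin{proof}[Proof of Claim \ref{ColC}]
Let $z$ be stable, let $j,j'$ be adjacent columns, and let $\lambda$ be the affine function with $\lambda(j)=F(j)+z_j$ and $\lambda(j')=F(j')+z_{j'}$. At a column $i$ at distance $h\geq1$ from $\{j,j'\}$,
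\[
\lambda(i)-F(i)\geq(2m+3)h(h+1)-1-(2m+2)h\geq T+1.
\]
For large $M$ and small $\delta$, it follows that $u_y\leq\lambda(b_y)$ and $v_y\leq\lambda(b_y)+1/2$ for all $y\in Q_z$.

Let $x\notin Q_z$ belong to column $j$. Then $v_x\geq F(j)+z_j+1>\lambda(b_x)+1/2$. Unless $x$ is a trigger of $z_j$, we also have $u_x\geq F(j)+z_j+1-O(\delta)>\lambda(b_x)$. If $x$ is the right trigger of $z_j$, take $j'=j+1$. Stability gives
\[
u_x-\lambda(b_x)=\delta\big(\beta_j(z_j)+\tfrac12-z_{j+1}\big)>0.
\]
The left trigger is symmetric. So $Q_z$ is strictly closed.

The converse follows from four relations, each immediate from the heights when $\delta$ is small:
\begin{itemize}
\item $\emptyset\Rightarrow x_{j,k}$ if $k$ is the least state of column $j$;
\item $\{x_{j,k},x_{j+1,k'}\}\Rightarrow x$ if $x$ is the right trigger of $k$ and $k'>\beta_j(k)$, and symmetrically for left triggers;
\item $\{x\}\Rightarrow x_{j,k^+}$ if $x$ is a trigger of the state $k$ of column $j$;
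\item $\{x_{j,T}\}\Rightarrow x$ for every other element $x$ of column $j$.
\end{itemize}
The first shows that $z_j$ is defined. The second and third show that a failure of stability would contradict the maximality of some $z_j$; the state $T$ imposes no restriction on its neighbors. The fourth shows that $Q=P$ when $z$ is the top track.
\end{proof}

\begin{proof}[Proof of Claim \ref{SatC}]
If $\psi$ satisfies the formula, take the anchors and the marked elements of the selected columns. This set has the stated cost, and it is a generator by Claims \ref{StabC} and \ref{ColC}.

Conversely, let $S$ be a generator within the stated cost. It contains both anchors. Say that a column is \emph{used} if some element of $S$ belongs to it. Since $S\not\subseteq Q_z$ for each guard track $z$, at least one of any two consecutive columns of a block is used. So each block has at least $m$ used columns, of which at least $m-1$ are not end columns. The block costs at least $2c_1+(m-1)c_2$ if both ends are used, at least $mc_2$ if neither is used, and at least $c_1+(m-1)c_2$ if exactly one is used.

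The last bound is strictly the smallest, and the budget forces equality with it in every block. So $S$ has exactly $m$ elements in each block, all marked, and uses exactly one end. The used columns must then be all the odd or all the even columns of the block. They are therefore the columns selected by some assignment $\psi$. If $\psi$ falsified a clause $t$, then the track $z$ given by $t$ and $\psi$ would be upper in all used columns, and we would have $S\subseteq Q_z\neq P$. Hence $\psi$ satisfies the formula.
\end{proof}
\let\qed\relax
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ada17} K. Adaricheva, \emph{Optimum basis of finite convex geometry}, Discrete Appl. Math. \textbf{230} (2017), 11--20.

\bibitem{AdBo19} K. Adaricheva and M. Bolat, \emph{Representation of convex geometries by circles on the plane}, Discrete Math. \textbf{342} (2019), 726--746; arXiv:1609.00092.

\bibitem{ABMP01} M. Alekhnovich, S. Buss, S. Moran and T. Pitassi, \emph{Minimum propositional proof length is NP-hard to linearly approximate}, J. Symbolic Logic \textbf{66} (2001), 171--191.

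\bibitem{Bic22} T. Bichoupan, \emph{Complexity results for implication bases of convex geometries}, arXiv:2211.08524 (2022).

\bibitem{BCM26} E. Boros, O. \v{C}epek and K. Makino, \emph{A polynomial time approximation for the minimization of implication systems and Horn CNFs}, arXiv:2611.20239 (2026).

\bibitem{BoGr14} E. Boros and A. Gruber, \emph{Hardness results for approximate pure Horn CNF formulae minimization}, Ann. Math. Artif. Intell. \textbf{71} (2014), 327--363.

\bibitem{ChHP12} T. M. Chan and S. Har-Peled, \emph{Approximation algorithms for maximum independent set of pseudo-disks}, Discrete Comput. Geom. \textbf{48} (2012), 373--392.

\bibitem{Cze14} G. Cz\'edli, \emph{Finite convex geometries of circles}, Discrete Math. \textbf{330} (2014), 61--75.

\bibitem{DiSa04} I. Dinur and S. Safra, \emph{On the hardness of approximating label-cover}, Inform. Process. Lett. \textbf{89} (2004), 247--254.

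\bibitem{EdJa85} P. H. Edelman and R. E. Jamison, \emph{The theory of convex geometries}, Geom. Dedicata \textbf{19} (1985), 247--270.

\bibitem{KNO05} K. Kashiwabara, M. Nakamura and Y. Okamoto, \emph{The affine representation theorem for abstract convex geometries}, Comput. Geom. \textbf{30} (2005), 129--144.

\bibitem{Mai80} D. Maier, \emph{Minimum covers in the relational database model}, J. ACM \textbf{27} (1980), 664--674.

\bibitem{MNV26} A. Meunier, L. Nourine and S. Vilmin, \emph{Characterizing the optimum bases of a convex geometry using quasi-closed hypergraphs}, arXiv:2603.14615 (2026).

\bibitem{MuRa10} N. H. Mustafa and S. Ray, \emph{Improved results on geometric hitting set problems}, Discrete Comput. Geom. \textbf{44} (2010), 883--895.

\bibitem{NaKa13} M. Nakamura and K. Kashiwabara, \emph{The prime stems of rooted circuits of closure spaces and minimum implicational bases}, Electron. J. Combin. \textbf{20} (2013).

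\bibitem{Song25} Y. Song, \emph{Carousel theorems for compact sets and homothets}, arXiv:2512.14972 (2025).

\end{thebibliography}

\end{document}
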